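# HOW MANY EDGES BEAT 1/k? A SHARP HISTORY THRESHOLD FOR ERROR-PRESERVING REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy values of a maximum-norm nonexpansive map can be clipped against stored query/reply pairs without increasing the largest error. The observed gap between a query and its reply then certifies the residual up to that error. One stored pair, or *edge*, gives gap $O(1/k)$ after $k$ queries. We determine how many edges a faster guarantee requires on $[0,D]^d$, when the estimates are adaptive and the solver freely chooses its queries and the pairs to retain. With any number of edges from $1$ to $d-1$, the minimax gap is exactly $D/(2k)$. With $d$ edges it is still at least $D/(4k)$. Both bounds hold at every horizon in fixed dimension. With $d+1$ edges, $(3\lceil\log_2(8D/\varepsilon)\rceil)^d$ queries reach gap $\varepsilon$. Crossing this threshold need not give geometric convergence: in the plane, three edges require $\log^{2-o(1)}(D/\varepsilon)$ queries, whereas four need only $O(\log(D/\varepsilon))$. The lower bounds concern the gap that repair certifies, and are not bounds on bits of memory.

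## 1 INTRODUCTION

Estimation errors can accumulate along a fixed-point iteration. Anonymous (2027) showed how to prevent this in the maximum norm by clipping each estimate against the preceding reply. Their residual bound for Halpern iteration is $4D/(k+2)+M$. The second term is the largest estimation error. The first bounds the observable *gap* between the query and its repaired reply.

In fixed dimension, the first term is far from what unlimited history allows. Clipping against all earlier replies produces a transcript that some nonexpansive map interpolates. The algorithm of Chen et al. (2025) can run on that transcript, and it reaches gap $\varepsilon$ in $O(d\log(D/\varepsilon))$ queries. The one-edge paper compares the two repairs experimentally and finds similar accuracy, but uses Halpern's queries for both. We leave the query rule free and ask: *how many edges must repair keep before any solver can guarantee a gap of $o(1/k)$?*

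The answer is $d+1$. An adversary can keep a stored pair harmless by moving one coordinate of its estimate in one direction. When the pair is discarded, that coordinate becomes available again. Conversely, a solver can arrange its pairs in a partial order along which consistency is transitive, so that discarded pairs remain useful. These observations, and a closer study of the plane, give three contributions:

- **A $1/k$ barrier in fixed dimension.** In the worst case, $d-1$ edges are exactly as good as one, and the $d$th gains at most a factor of two. The exact statement extends to contractions.
- **A matching threshold.** A recursive search reaches gap $\varepsilon$ with $d+1$ edges and, for fixed $d$, polylogarithmically many queries.
- **A second threshold in the plane.** For $d=2$, that search is optimal among three-edge solvers up to a $\log\log$ factor. Geometric convergence begins at four edges.

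The table lists the number of queries needed for gap $\varepsilon\le D$, with $L=\lceil\log_2(8D/\varepsilon)\rceil$.

| Dimension | Edges $w$ | Lower bound | Upper bound |
|---|---|---|---|
| $d\ge2$ | $1\le w<d$ | $\lceil D/(2\varepsilon)\rceil$ | $\lceil D/(2\varepsilon)\rceil$ |
| $d\ge1$ | $w=d$ | $D/(4\varepsilon)$ | $\lceil D/(2\varepsilon)\rceil$ |
| $d\ge1$ | $w\ge d+1$ | $\Omega(L)$ for fixed $d$ (known) | $(3L)^d$ |
| $d=2$ | $w=3$ | $(1/8-o(1))L^2/\log_2L$ | $9L^2$ |
| $d=2$ | $w\ge4$ | $\Omega(L)$ (known) | $4L$ |

## 2 RELATED WORK

**Repair and inexact iteration.** Anonymous (2027) proves error preservation for one edge and for the full history. Lemma 1 below applies that argument to an arbitrary stored set. The same paper shows that universal lossless repair on norm balls exists only in maximum-norm spaces, which is why we work on cubes. Without repair, dual Halpern iteration has an $O(M\log k)$ error term in every norm (Lee, 2026).

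**Lower bounds for exact oracles.** Lee & Ryu (2023) bound the Bellman residual from below under a span condition. The expression in Theorem 2 for $w<d$ coincides with theirs. Diakonikolas et al. (2026a) prove an $\Omega(1/\varepsilon)$ bound for randomized algorithms by a chain of hidden signs. Our adversary shares the idea of using a new coordinate for each query, but reuses coordinates. The earlier constructions need the dimension to grow with the horizon, as any such bound for a fixed exact map must. In fixed dimension, exact oracles require $\Omega(\log(1/\varepsilon))$ queries; see Diakonikolas et al. (2026b, Theorem 2). This gives the entries marked "known" above.

**Search in low dimension.** Shellman & Sikorski (2002; 2003) solve the exact problem with $O(\log(1/\varepsilon))$ queries in the plane and $O(\log^d(1/\varepsilon))$ in general. Later algorithms are faster (Chen et al., 2026; Feodorov & Haslebacher, 2026; Soleymani & Farina, 2026). The new feature of Theorem 3 is its number of edges: a direct implementation of nested bisection keeps two per coordinate. We use three devices found in Chen et al. (2026): letting replies leave a box by $\varepsilon$, confining a slice problem to balls around earlier solutions, and cutting the plane along a dominating coordinate.

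**Restricted memory.** Marsden et al. (2022) and Blanchard (2024) trade queries against bits of memory for convex minimization and feasibility. We instead count simultaneously enforced constraints. This model is close to the existential pebble game of Kolaitis & Vardi (1995), whose number of rounds was studied by Berkholz (2014).

## 3 BOUNDED-HISTORY REPAIR: BARRIERS AND GUARANTEES

**Setting.** Let $C=[0,D]^d$ have center $o$. Write $\|\cdot\|$ for the maximum norm, $B(y,r)$ for its closed balls and $P_Q$ for coordinate clipping to a box $Q$. A *pair* $z=(x,y)$ consists of a query and a reply. Its displacement is $f(z)=y-x$ and its gap is $\|f(z)\|$. Two pairs are *consistent* if $\|y-y'\|\le\|x-x'\|$.

### 3.1 REPAIR WITH $w$ EDGES

The repair stores a set $S_t$ of at most $w$ pairs, with $S_1=\emptyset$. In round $t$ the solver queries $x_t\in C$, an estimate $v_t\in\mathbb R^d$ arrives, and the reply is

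$$y_t=P_{C_t}v_t,\qquad C_t=C\cap\bigcap_{(x,y)\in S_t}B(y,\|x_t-x\|).\tag{1}$$

The solver then chooses $S_{t+1}\subseteq S_t\cup\{(x_t,y_t)\}$. Its choices may depend on the entire history. Keeping only the latest pair gives one-edge repair. For $0<\gamma\le1$, *$\gamma$-repair* multiplies the query distances in (1), and in the definition of consistency, by $\gamma$. We take $\gamma=1$ unless stated otherwise.

**Lemma 1 (Error preservation).** *Under $\gamma$-repair, $C_t$ is nonempty and the pairs in $S_t\cup\{(x_t,y_t)\}$ are mutually consistent. For every $\gamma$-Lipschitz $T:C\to C$ and $M\ge\max_{s\le t}\|v_s-T(x_s)\|$,*

$$\|y_t-T(x_t)\|\le M,\qquad \|x_t-T(x_t)\|\le\|x_t-y_t\|+M.$$

A small gap is therefore a stopping test that needs no knowledge of $M$. Let $N(d,w,\varepsilon)$ be the least $k$ such that some $w$-edge solver obtains gap at most $\varepsilon$ within $k$ rounds against all adaptive estimates. Our adversaries react only to moves already made, so the lower bounds also hold on every sample path of a randomized solver.

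The choice of rule (1) is not a restriction. Consider any rule that sees only $S_t,x_t,v_t$ and whose error, for every $T$, is at most the largest error in these data. If $v_t\in C$ is consistent with a mutually consistent $S_t$, some admissible $T$ fits all the data exactly (Appendix A). The rule must then return $v_t$. An adversary that submits its intended replies as estimates thus produces the same transcript under every such rule.

### 3.2 UP TO $d$ EDGES: THE $1/k$ BARRIER

**Theorem 2 (Fixed-dimensional barrier).** *Consider $\gamma$-repair with $1\le w\le d$, a horizon $k\ge1$ and $0<M\le D/2$. Put $\kappa=1$ if $w<d$ and $\kappa=2$ if $w=d$, and let $\beta=1+\kappa(1/\gamma-1)$. Against every solver, there are adaptive estimates of the constant map $T\equiv o$, with errors at most $M$, such that*

$$\min_{t\le k}\|x_t-y_t\|\ \ge\ \frac{M}{\kappa\sum_{j=0}^{k-1}\beta^j}.$$

*Conversely, a one-edge solver attains $\|x_k-y_k\|\le D/\big(2\sum_{j=0}^{k-1}\gamma^{-j}\big)$ against all estimates.*

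For $w<d$ and $M=D/2$, the two bounds agree for every $\gamma$. Taking $\gamma=1$ gives the first two rows of the table. Accurate estimates do not remove the barrier: at any error level $0<M\le D/2$, reaching gap $\varepsilon$ can take $M/(2\varepsilon)$ rounds.

The adversary's estimate walks along diagonals of the cube. Each stored pair has a *witness coordinate* in which the estimate moves away from that pair's query. A new pair either inherits the witness of the pair that clipped it or takes an unused coordinate. The walk advances by only one or two gap lengths per round, which allows it to stay inside the cube (Appendix B).

### 3.3 $d+1$ EDGES: POLYLOGARITHMIC SEARCH

**Theorem 3 (One more edge suffices).** *For $d\ge1$ and $0<\varepsilon\le D$,*

$$N(d,d+1,\varepsilon)\le(3L)^d.$$

*The resulting point has residual at most $M+\varepsilon$ for every nonexpansive $T:C\to C$ whose values were estimated within $M$.*

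Together with Theorem 2, this shows that in fixed dimension a worst-case gap of $o(1/k)$ is attainable if and only if $w\ge d+1$.

The search maintains a lower and an upper pair. It first learns which of them the next recursive call will replace, and then passes that pair's slot to the call. The old endpoint may be discarded during the call, but transitivity keeps it consistent with its replacement. Each level of recursion therefore costs one additional edge (Appendix C).

### 3.4 THE PLANE: A SECOND THRESHOLD

**Theorem 4 (Three edges are not geometric).** *As $\varepsilon/D\to0$,*

$$N(2,3,\varepsilon)\ge\Big(\frac18-o(1)\Big)\frac{L^2}{\log_2L}.$$

*In contrast, $N(2,4,\varepsilon)\le4L$ for $0<\varepsilon\le D$.*

After a rotation by $45^\circ$, a reply pointing along an axis excludes a half-plane. Four such pairs enclose a rectangle, which can be bisected. Three pairs enclose one only if some pair excludes two sides at once. The adversary can postpone any useful pair of this kind for about $L/4$ rounds, while the remaining region shrinks by only a factor $O(L)$. It can then repeat the delay about $L/(2\log_2L)$ times (Appendix D).

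## 4 DISCUSSION AND CONCLUSION

For the worst-case gap, one edge is as good as any number below the dimension. With at most $d$ edges, no choice of queries or retention policy improves the order $1/k$. With $d+1$ edges the query complexity drops to a power of $\log(D/\varepsilon)$, and the estimation error still enters with coefficient one.

The lower bounds limit what bounded-history repair can certify. They do not limit the true residual of an unrestricted algorithm, which could privately enforce further constraints. We have not determined the constant at $w=d$, the $\log\log$ factor in the plane, or the optimal power of the logarithm for $d\ge3$.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

Anonymous. One edge is enough: Error-preserving repair for stochastic fixed-point iteration. Submission to ICLR, 2027.

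C. Berkholz. The propagation depth of local consistency. In *CP*, 2014.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*, 2024.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *Journal of the ACM*, 72(4), 2025.

X. Chen, Y. Li, and M. Yannakakis. Quadratic speedup for computing contraction fixed points. arXiv:2602.10296, 2026.

J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. Oracle complexity of stochastic fixed-point equations with nonexpansive maps. arXiv:2609.09524, 2026a.

J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026b.

A. Feodorov and S. Haslebacher. Faster approximate fixed points of $\ell_\infty$-contractions. arXiv:2604.01006, 2026.

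P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: Tools and a case study. *Journal of Computer and System Sciences*, 51(1), 1995.

J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. In *NeurIPS*, 2023.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

S. Shellman and K. Sikorski. A two-dimensional bisection envelope algorithm for fixed points. *Journal of Complexity*, 18(2), 2002.

S. Shellman and K. Sikorski. A recursive algorithm for the infinity-norm fixed point problem. *Journal of Complexity*, 19(6), 2003.

A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

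**Guide to the appendix.** Appendix A records elementary facts and proves Lemma 1. Appendices B, C and D prove Theorems 2, 3 and 4, and can be read independently.

## A INTERVALS, INTERPOLATION AND ERROR PRESERVATION

We use three facts.

- **(F1)** Finitely many pairwise intersecting closed intervals have a common point.
- **(F2)** If closed intervals $I$ and $J$ intersect, then $P_I(J)\subseteq J$.
- **(F3)** A nonempty finite set of mutually consistent pairs with replies in $C$ is interpolated by a $\gamma$-Lipschitz map $\mathbb R^d\to C$. Take $\min_{(x',y')}(y'_i+\gamma\|x-x'\|)$ in coordinate $i$ and clip to $C$ (McShane, 1934).

*Proof of Lemma 1.* Induct on $t$ and fix a coordinate $i$. The intervals defining $C_t$ are $[0,D]$ and $[y_i-\gamma\|x_t-x\|,\,y_i+\gamma\|x_t-x\|]$ for $(x,y)\in S_t$. They intersect pairwise, because the stored replies lie in $C$ and are mutually consistent. Each also meets $J=[T(x_t)_i-M,\,T(x_t)_i+M]$, since $\|y-T(x_t)\|\le M+\gamma\|x_t-x\|$. By (F1), their intersection is nonempty and meets $J$. As $v_{t,i}\in J$, (F2) gives $y_{t,i}\in J$. Consistency of the new pair follows from $y_t\in C_t$, and the residual bound is the triangle inequality. □

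## B THE BARRIER FOR AT MOST $d$ EDGES

### B.1 THE ADVERSARY

Let $r_t=r_0\beta^{-t}$, scaled so that $\kappa\sum_{t=1}^kr_t=M$. Then $r_k$ is the claimed bound and $r_t\ge r_k$ for $t\le k$. We force gap at least $r_t$ in round $t$.

**Invariant.** The adversary keeps a point $a$, initially $o$, and signs $\sigma\in\{-1,1\}^d$. After round $t$, each stored pair $(x,y)$ has an assigned witness coordinate $i$ with

$$\sigma_i(a_i-x_i)\ \ge\ \frac{\|a-y\|}{\gamma}+r_t.\tag{2}$$

A coordinate is *free* if it is assigned to no stored pair. Changing the sign of a free coordinate preserves (2).

In round $t$ the adversary may *advance*, replacing $a$ by $a+\kappa r_t\sigma$. The left side of (2) grows by $\kappa r_t$, and the first term on the right grows by at most $\kappa r_t/\gamma$. Since $r_{t-1}-\kappa r_t(1/\gamma-1)=r_t$, all old pairs then satisfy (2) for round $t$. They also do so without an advance, as $r_t\le r_{t-1}$. There is at most one advance per round, so $\|a-o\|\le M$ and $a\in C$ throughout.

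**Answering a query $x$.** If a free coordinate $i$ exists, choose its sign so that $\sigma_i(a_i-x_i)\ge0$. There are then two cases.

*Case 1: some $i$ has $\sigma_i(a_i-x_i)\ge-(\kappa-1)r_t$.* This always holds if $w<d$, because a free coordinate exists. Advance, so that $\sigma_i(a_i-x_i)\ge r_t$, and submit $v_t=a$. Let $y$ be the reply.

If $y=a$, the new pair satisfies (2) with witness $i$. Otherwise, recall that the distance to a nonempty intersection of intervals is the largest of the distances to them. Some stored pair $(x',y')$ therefore satisfies

$$\|a-y\|=\|a-y'\|-\gamma\|x-x'\|.$$

Its witness $i'$ also serves the new pair:

$$\sigma_{i'}(a_{i'}-x_{i'})\ \ge\ \frac{\|a-y'\|}{\gamma}+r_t-\|x-x'\|\ =\ \frac{\|a-y\|}{\gamma}+r_t.$$

In both situations (2) gives $\|x-y\|\ge\|a-x\|-\|a-y\|\ge r_t$.

*Case 2: $w=d$ and $\sigma_i(x_i-a_i)>r_t$ for every $i$.* Submit $v_t=a$ without advancing. For each stored $(x',y')$ with witness $i'$,

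$$\|x-x'\|\ \ge\ \sigma_{i'}(x_{i'}-x'_{i'})\ \ge\ \sigma_{i'}(a_{i'}-x'_{i'})\ \ge\ \|a-y'\|/\gamma.$$

Thus $y=a$, and the gap exceeds $r_t$. If the solver retains the new pair, at most $d-1$ old pairs remain, so some coordinate is free. Reverse its sign and assign it to the new pair, which then satisfies (2).

This proves the lower bound in Theorem 2. □

### B.2 ONE EDGE ATTAINS THE BOUND

Let $r_t=\gamma^{t-1}r_1$ with $\sum_{t=1}^kr_t=D/2$. Start at $x_1=o$, keep the latest pair, and set $x_{t+1}=P_{B(x_t,r_t)}y_t\in C$.

Fix a coordinate $i$. If $y_{t,i}-x_{t,i}\le r_t$, then $x_{t+1,i}\ge y_{t,i}$, and consistency gives

$$y_{t+1,i}-x_{t+1,i}\le y_{t+1,i}-y_{t,i}\le\gamma r_t=r_{t+1}.$$

So $y_{k,i}-x_{k,i}>r_k$ would imply $y_{t,i}-x_{t,i}>r_t$ for all $t\le k$. Every step in this coordinate would equal $r_t$, giving $y_{k,i}>D/2+\sum_tr_t=D$, which is impossible. The opposite sign is symmetric. Hence the final gap is at most $r_k$. □

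## C SEARCH WITH $d+1$ EDGES

### C.1 TWO ROUTINES

In an *$n$-dimensional game*, queries and replies lie in $\mathbb R^n$, and each new pair is consistent with the pairs held when its query is made. A routine *uses $m$ edges* if it holds at most $m$ pairs at every query. It returns only pairs that it has not discarded. Freezing some query coordinates and ignoring the corresponding reply coordinates gives a game of lower dimension. Put $\Lambda=3L\ge9$.

**Lemma 5 (Solve).** *Let $n\ge0$ and let $Q\subset\mathbb R^n$ be a box with sides at most $D$. Suppose every reply to a query in $Q$ lies within $\varepsilon$ of $Q$. A routine $\mathrm{Solve}_n$ finds a pair of gap at most $\varepsilon$, using $n+1$ edges and at most $\Lambda^n$ queries, all in $Q$.*

Theorem 3 is the case $Q=C$, combined with Lemma 1.

To describe the second routine, call $u(z)=x_n$ the *height* of $z=(x,y)$, and define

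$$z\preceq z'\quad\Longleftrightarrow\quad\max\{\|x-x'\|,\|y-y'\|\}\le u(z')-u(z).$$

This relation is transitive. If $z\preceq z'$ and $\Delta=u(z')-u(z)$, then for every $i$,

$$|f_i(z')-f_i(z)|\le2\Delta,\qquad\begin{aligned}x_i'-x_i=\Delta\ &\Rightarrow\ f_i(z')\le f_i(z),\\ x_i'-x_i=-\Delta\ &\Rightarrow\ f_i(z')\ge f_i(z).\end{aligned}\tag{3}$$

Moreover, each of $u+x_i$ and $u-x_i$ increases by an amount in $[0,2\Delta]$.

Let $0\le j<n$. A pair is *$j$-settled* if $|f_i|\le\varepsilon$ for all $i\le j$. A *$j$-track* is a list of 1-Lipschitz functions $g_{j+1},\dots,g_n$ on an interval, with $g_n(u)=u$. A pair is *on the track* if $x_i=g_i(x_n)$ for all $i>j$. A set $H$ of pairs on the track is an *upper set* if $z\in H$ and $z\preceq z'$ imply $z'\in H$ whenever $z'$ is on the track.

**Lemma 6 (Search).** *Consider an $n$-dimensional game with unrestricted queries, a $j$-track and an upper set $H$. Suppose we hold $j$-settled pairs $p\preceq q$ on the track, with $p\notin H$, $q\in H$ and $u(q)-u(p)\le D$. A routine $\mathrm{Search}_j$ returns $j$-settled pairs $p^*,q^*$ on the track with*

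$$p\preceq p^*\preceq q^*\preceq q,\qquad p^*\notin H,\quad q^*\in H,\qquad u(q^*)-u(p^*)\le\varepsilon/8.$$

*It makes at most $\frac34\Lambda^{j+1}$ queries and uses $j+2$ edges, including the two initially occupied by $p$ and $q$.*

We prove the lemmas together. $\mathrm{Solve}_0$ makes one query. $\mathrm{Search}_j$ calls $\mathrm{Solve}_{j-1}$ and $\mathrm{Search}_{j-1}$, while $\mathrm{Solve}_n$ calls $\mathrm{Solve}_{n-1}$ and $\mathrm{Search}_{n-1}$. The induction is therefore well founded.

### C.2 CONSTRUCTION OF SEARCH

The routine repeats the following pass while $u(q)-u(p)>\varepsilon/8$. Each pass replaces one endpoint by a pair between $p$ and $q$, and preserves the hypotheses of Lemma 6.

**The middle slice.** Write $x^p,x^q$ for the two queries. Put $h=(u(q)-u(p))/2$ and

$$Q_i=[x^p_i-h,\,x^p_i+h]\cap[x^q_i-h,\,x^q_i+h],\qquad i\le j.$$

These intervals are nonempty and have length at most $D$. The *slice* consists of queries with $x_i\in Q_i$ for $i\le j$ and $x_i=g_i(u(p)+h)$ for $i>j$. Each is at distance exactly $h$ from $x^p$ and $x^q$. While $p$ and $q$ are held, every resulting pair $z=(x,y)$ satisfies

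$$p\preceq z\preceq q,\qquad \operatorname{dist}(y_i,Q_i)\le\varepsilon\quad(i\le j).\tag{4}$$

The second claim holds because $y_i$ is within $h+\varepsilon$ of both $x_i^p$ and $x_i^q$.

For $j=0$ the slice is one point. Query it, and let the new pair replace $q$ if it belongs to $H$ and $p$ otherwise. This uses two edges and at most $L\le\frac34\Lambda$ queries in total.

Now let $j\ge1$, and define

$$W_\pm=2h\pm(x_j^q-x_j^p).$$

These are the increments of $u\pm x_j$ from $p$ to $q$. They lie in $[0,2D]$ and never increase from pass to pass. The length of $Q_j$ is $\min\{W_+,W_-\}$.

Holding $p$ and $q$, run $\mathrm{Solve}_{j-1}$ on $Q_1\times\dots\times Q_{j-1}$ within the slice, with $x_j$ frozen at $(x_j^p+x_j^q)/2$. Its hypothesis follows from (4). It returns a $(j-1)$-settled pair $c=(x^c,y^c)$, and the total number of edges is $j+2$. There are three cases.

**Case 1: $|f_j(c)|\le\varepsilon$.** The pair $c$ is $j$-settled. It replaces $q$ if $c\in H$ and $p$ otherwise. The height difference halves.

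**Case 2: Case 1 fails and $Q_j$ has length at most $\varepsilon$.** Hold $p,q,c$, which takes $3\le j+2$ edges. Query the slice point with $x_i=P_{Q_i}y^c_i$ for $i\le j$.

This point is within $\varepsilon$ of $x^c$: for $i<j$ because $c$ is settled there and $x_i^c\in Q_i$, and for $i=j$ because $Q_j$ is short. Its reply $y$ is thus within $\varepsilon$ of $y^c$. For $i\le j$, the interval $[y_i-\varepsilon,y_i+\varepsilon]$ contains $y_i^c$ and meets $Q_i$ by (4). By (F2) it contains $x_i$. The new pair is therefore $j$-settled, and it replaces an endpoint as in Case 1.

**Case 3: $|f_j(c)|>\varepsilon$ and $W_+,W_->\varepsilon$.** Negating coordinate $n$ of all queries and replies reverses $\preceq$. It exchanges the roles of $p$ and $q$, and of $H$ and its complement. Negating coordinate $j$ reverses the sign of $f_j$. Both operations merely permute $W_+$ and $W_-$. We may thus assume

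$$c\notin H,\qquad f_j(c)<-\varepsilon.$$

On $[u(p),u(c)]$, extend the track to a $(j-1)$-track by

$$g_j(u)=\max\{x^p_j-(u-u(p)),\ \ x^c_j-(u(c)-u)\}.$$

Both $p$ and $c$ lie on it. For some $u_0\in[u(p),u(c)]$, the function $g_j$ has slope $-1$ before $u_0$ and slope $+1$ after $u_0$. On this track let

$$H'=\{z:\ u(z)\ge u_0\ \text{ and }\ f_j(z)<-\varepsilon\}.$$

By (3), $H'$ is an upper set. Also $p\notin H'$ and $c\in H'$. Hold $q$ and run $\mathrm{Search}_{j-1}$ on $p,c,H'$. This takes $1+(j+1)$ edges and returns $(j-1)$-settled pairs $p'\notin H'$ and $q'\in H'$ with $p\preceq p'\preceq q'\preceq c$.

We check that $p'$ is $j$-settled.

- If $u(p')\ge u_0$, then $p'\notin H'$ gives $f_j(p')\ge-\varepsilon$.
- If $u(p')<u_0$, then $p\preceq p'$ and (3) give $f_j(p')\ge f_j(p)\ge-\varepsilon$. This holds even if $p$ has been discarded.
- In either case, $f_j(p')\le f_j(q')+\varepsilon/4<0$.

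Since $p'\preceq c\notin H$, we have $p'\notin H$. Replace $p$ by $p'$ and discard $q'$.

The pair $q'$ lies on the rising part of $g_j$, so $u-x_j$ has the same value at $q'$ as at $c$. Its value at $p'$ is smaller by at most $\varepsilon/4$. As $x^c$ is the midpoint of the old endpoints in coordinates $j$ and $n$, the new value of $W_-$ is at most $W_-/2+\varepsilon/4$.

**Number of queries.** Cases 1 and 2 together occur at most $L$ times. Each occurrence of Case 3 at least halves one of the quantities $W_\pm-\varepsilon/2$. These start below $2D$ and exceed $\varepsilon/2$ whenever Case 3 occurs. Hence Case 3 occurs at most $2L$ times. The total number of queries is at most

$$3L(\Lambda^{j-1}+1)+2L\cdot\tfrac34\Lambda^j\ \le\ 2\Lambda^j+\tfrac12\Lambda^{j+1}\ \le\ \tfrac34\Lambda^{j+1}.\qquad\square$$

### C.3 CONSTRUCTION OF SOLVE

Write $Q=Q'\times[a,b]$. Run $\mathrm{Solve}_{n-1}$ on $Q'$ at height $a$, obtaining $p$. Holding $p$, run it again at height $b$ on

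$$Q'\cap B\big((x^p_1,\dots,x^p_{n-1}),\,b-a\big).$$

The first $n-1$ reply coordinates lie within $\varepsilon$ of $Q'$ by assumption, and within $\varepsilon$ of the ball by consistency with $p$. By (F1) they lie within $\varepsilon$ of the intersection, so this call is valid. Using $n+1$ edges, we obtain $(n-1)$-settled pairs $p\preceq q$.

If either has $|f_n|\le\varepsilon$, return it. Otherwise the assumption on replies forces $f_n(p)>\varepsilon$ and $f_n(q)<-\varepsilon$. By (3), $H=\{f_n<0\}$ is an upper set on the track $g_n(u)=u$. Run $\mathrm{Search}_{n-1}$, answering each of its queries $x$ by the reply at $P_Qx$. These answers are consistent because $P_Q$ is nonexpansive. This also uses $n+1$ edges.

The returned pair $p^*=(x,y)$ satisfies $0\le f_n(p^*)\le f_n(q^*)+\varepsilon/4<\varepsilon$, so its gap is at most $\varepsilon$. Each interval $[y_i-\varepsilon,y_i+\varepsilon]$ contains $x_i$ and meets the $i$th side of $Q$. By (F2), the actual pair $(P_Qx,y)$ also has gap at most $\varepsilon$. The number of queries is at most $2\Lambda^{n-1}+\frac34\Lambda^n\le\Lambda^n$. □

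## D THREE AND FOUR EDGES IN THE PLANE

Use coordinates $\xi=(x_1+x_2)/2$, pointing east, and $\eta=(x_1-x_2)/2$, pointing north. Then $\|x\|=|\xi|+|\eta|$. Rectangles and quadrants below are parallel to these axes. The components $f_1,f_2$ still refer to the original coordinates.

### D.1 SHADOWS

Put $r=2\varepsilon$. The adversary constructs pairs $(x,x+f)$ with $f\in[-r,r]^2$, each consistent with the constructed pairs still stored. It submits $P_C(x+f)$. Since $P_C$ is nonexpansive, repair leaves this estimate unchanged.

A constructed pair casts closed quadrants with apex $x$, called *shadows*:

$$\mathrm{NE}\ \text{ if } f_1<r,\qquad \mathrm{SW}\ \text{ if } f_1>-r,\qquad \mathrm{SE}\ \text{ if } f_2<r,\qquad \mathrm{NW}\ \text{ if } f_2>-r.$$

Let $d_{\rm NE}(x)$ be the distance from $x$ to the union of the stored NE shadows, with value $\infty$ if there are none. Define the other three distances likewise. We use three properties.

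**(S1)** *The function $d_{\rm NE}$ does not increase under moves north or east, and likewise for the other types.* Such moves map each NE shadow into itself.

**(S2)** *If $d_{\rm NE}(x)\ge r$, the choice $f_1=r$ is consistent in coordinate 1. The same holds for SW and $f_1=-r$, for SE and $f_2=r$, and for NW and $f_2=-r$.* For a stored pair $(x',x'+f')$ and $v=x-x'$, we need $|v_1+r-f_1'|\le\|v\|$. As $r-f'_1\ge0$, this reduces to $r-f_1'\le\|v\|-v_1$. It is trivial if $f_1'=r$. Otherwise the right side is twice the distance from $x$ to that pair's NE shadow, hence at least $2r$.

**(S3)** *Some consistent $f_i\in[-r,r]$ always exists.* Each consistency interval meets $[x_i-r,x_i+r]$, so (F1) applies.

The *pure* displacements are $\mathsf E=(r,r)$, $\mathsf W=-\mathsf E$, $\mathsf N=(r,-r)$ and $\mathsf S=-\mathsf N$. The two shadows of a pure pair form the closed half-plane behind it. For example, an $\mathsf E$ pair shadows everything to its west.

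### D.2 ONE PHASE AGAINST THREE EDGES

Call a square *clear* if it lies in $C$ and its interior meets no stored shadow.

**Lemma 7 (Slow shrinkage).** *Let $w=3$ and $m\ge1$. Suppose a square of side $4\rho$ is clear, and*

$$\frac{\rho\,4^{-m}}{4m(m+1)}\ \ge\ r.\tag{5}$$

*Then the adversary can answer $m$ queries with gaps at least $r$, and finish with a clear square of side $4\rho'$, where $\rho'=\rho/(8(m+1))$.*

*Proof.* Center the rotated coordinates at the clear square. Put

$$\delta=\frac{\rho}{m+1},\qquad\theta=\frac{\delta}{4m},\qquad \mu_t=\theta4^{-t},$$

so that $\mu_m\ge r$. Let $V=[-\rho,\rho]^2$, and let $X$ be the cross $\{|\xi|\le\rho\}\cup\{|\eta|\le\rho\}$. Some pure pairs created in this phase will be designated as *walls*. After $t$ replies, the stored pairs satisfy four conditions.

1. Shadows of pairs other than walls miss the interior of $V$.
2. Every $\mathsf E$ wall has $\xi\le t\delta$ and every $\mathsf W$ wall has $\xi\ge-t\delta$. The same holds for $\mathsf N,\mathsf S$ and $\eta$.
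3. Every $\mathsf W$ wall is at least $\delta-t\theta$ east of every $\mathsf E$ wall. Every $\mathsf S$ wall is at least that far north of every $\mathsf N$ wall.
4. On $X$, both $d_{\rm NE}+d_{\rm SW}$ and $d_{\rm NW}+d_{\rm SE}$ are at least $\mu_t$.

Discarding pairs preserves all four. Initially there are no walls, so only condition 4 needs checking. By symmetry, take a point with $|\eta|\le\rho$ and $\xi\le0$. The point $(0,\eta)$ is at distance at least $\rho$ from all shadows. By (S1), the original point has $d_{\rm NE},d_{\rm SE}\ge\rho\ge\mu_0$.

Let $R$ be the rectangle cut from $V$ by the stored walls. By conditions 2 and 3, its sides are at least $\delta-t\theta\ge3\delta/4$. By condition 1, its interior meets no shadow. Let $R_\theta$ be the nonempty rectangle obtained by moving each side inward by $\theta$. Its points are at distance at least $\theta$ from every shadow.

For $t<m$, let $x$ be the next query and let $b$ be its clipping to $R_\theta$ in the rotated coordinates. Up to symmetry there are three cases.

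*Case A: $x=b$.* All pure displacements are consistent by (S2). At most three pairs are stored, so some wall type is absent, say $\mathsf E$. If $\xi(x)\ge-(t+1)\delta$, create a $\mathsf W$ wall, which has no opposite wall. Otherwise create an $\mathsf E$ wall, which is at least $\delta$ west of every $\mathsf W$ wall. Conditions 2 and 3 are preserved.

*Case B: $x$ is due west of $b$.* By (S1), $d_{\rm NE}(x),d_{\rm SE}(x)\ge\theta$. Create an $\mathsf E$ wall, which is consistent by (S2). It lies less than $\theta$ east of the western side of $R$, so conditions 2 and 3 are preserved.

*Case C: $x$ is strictly south and strictly west of $b$.* By (S1), $d_{\rm NE}(x)\ge\theta$, so we may set $f_1=r$.

- If $d_{\rm SE}(x)\ge\mu_{t+1}$, create an $\mathsf E$ wall.
- Otherwise, if $d_{\rm NW}(x)\ge\mu_{t+1}$, create an $\mathsf N$ wall.
- Otherwise, choose $f_2$ by (S3). We call this pair *exceptional* and do not designate it a wall.

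The two wall choices are consistent by (S2), and preserve conditions 2 and 3 as in Case B. For an exceptional pair, condition 4 implies $x\notin X$. As $x$ is southwest of $b\in V$, both its rotated coordinates are below $-\rho$. It casts no NE shadow, so its shadows miss $V$ and condition 1 is preserved.

It remains to update condition 4. A new wall casts one shadow from each pair of opposite types. Its apex is at distance at least $\mu_{t+1}$ from the old shadows of the opposite type. By (S1), so is the whole new shadow. The triangle inequality then keeps both sums at least $\mu_{t+1}$ on $X$.

The SW shadow of an exceptional pair is handled in the same way. Its NW and SE shadows, if present, lie within $\mu_{t+1}$ of old shadows of the same type, again by (S1). Thus $d_{\rm NW}+d_{\rm SE}$ remains at least $\mu_t-2\mu_{t+1}\ge\mu_{t+1}$ on $X$.

Clipping to $C$ does not reduce the gap below $r$. Indeed, $B(b,r)$ lies in the initial clear square, hence in $C$. This covers Case A. In Cases B and C, $f_1=r$ and $x_1+r\le b_1+r\le D$, so the first coordinate is not clipped.

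After $m$ rounds, $R$ contains a clear square of side $\delta/2=4\rho'$. □

*Proof of the lower bound in Theorem 4.* Put $\ell=\log_2(D/\varepsilon)$ and $m=\lfloor\ell/4\rfloor$. Initially the square centered at $o$ with $\rho=D/8$ is clear. Phase $j=0,1,\dots$ has $\rho=(D/8)(8(m+1))^{-j}$. Since $4^{-m}\ge2^{-\ell/2}$ and $r=2D2^{-\ell}$, condition (5) holds whenever

$$(8(m+1))^{j+2}\le2^{\ell/2}.$$

The adversary therefore completes at least $\ell/(2\log_2(8(m+1)))-2$ phases of $m$ rounds, with every gap exceeding $\varepsilon$. Since $L=\ell+O(1)$, the bound follows. □

### D.3 FOUR EDGES

We may query outside $C$ by using the reply at $P_Cx$. As in Appendix C.3, this preserves consistency, and the actual gap is no larger.

Put $\lambda=\varepsilon/D$ and $\tau=\lambda\varepsilon/4$. For each reply define $\tilde y=(1-\lambda)y+\lambda o$. If a pair has gap greater than $\varepsilon$, then $\|\tilde y-x\|>\varepsilon/2$.

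Start with the rotated square of side $D$ that contains $C$. Query the center $x$ of the current rectangle, and stop if the gap is at most $\varepsilon$. Otherwise take a rotated component of $\tilde y-x$ with largest absolute value, and keep the half of the rectangle toward which it points. For each of the four sides, store the pair that most recently moved it.

Consider a round that does not stop. By (F3), a $(1-\lambda)$-Lipschitz map $\mathbb R^2\to C$ interpolates the modified replies of the stored pairs and the new pair. Let $x^*\in C$ be its fixed point. Each of these pairs has $\|x-x^*\|\ge\|\tilde y-x\|/2>\varepsilon/4$, and hence

$$\|\tilde y-x^*\|\le\|x-x^*\|-\tau.$$

In rotated coordinates, write $\tilde y-x=(\alpha,\alpha')$ and $x^*-x=(s,s')$. By symmetry, suppose the chosen component is $\alpha\ge|\alpha'|$. Then

$$\tau\le|s|-|s-\alpha|+|\alpha'|\le|s|+s,$$

so $s\ge\tau/2$. Applied to the stored pairs, this places $x^*$ in the current rectangle. Applied to the new pair, it shows that the side length being halved is at least $\tau$.

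Each of the two side lengths is therefore halved at most $\log_2(D/\tau)+1=2\log_2(2D/\varepsilon)+1$ times. The solver stops within $4\log_2(2D/\varepsilon)+3\le4L$ rounds. □
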